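# Leak or Memorize: The Price of a Viewpoint Reference for Gaussian Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Szabó et al. (2017) described two obstacles to separating viewpoint from identity with image pairs. In the shortcut problem, identity leaks into the viewpoint feature. In the reference ambiguity, each object gets its own viewpoint coordinates. We give an example in which avoiding the shortcut forces a model to memorize a reference for each object, and we compute the exchange rate.

The data are $M$ independent Gaussian objects with $n$ pixels. They are moved by a group of $K$ nearly traceless orthogonal maps, such as translations, and overlaid with Gaussian background of fixed relative power $\sigma^2$. We let $K\to\infty$ with $\log K=o(n)$ and $\log K=o(\log M)$.

When leak and memory per object are $O(\log K)$, we bound the swap reconstruction loss from below by an explicit function of feature length, leak and memory. To match a decoder that knows the relative viewpoint, leak and memory must add up to $(\sigma^2-o(1))\log K$. Reliable viewpoint transfer needs that much memory alone, even if the references can be chosen freely. These bounds hold for every architecture, feature dimension and training procedure. They are attained when $M\log K=o(n)$, and for every $M$ if the encoder is told the object label. Without labels, and for $M$ superpolynomial in $n$, reliable transfer needs $\Omega(\log M/\log n)$ nats per object.

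## 1 Introduction

Two images of one object can be used to train an autoencoder without any viewpoint annotation. The decoder receives a viewpoint feature from the first image and an identity feature from the second, and it must reproduce the first image. Szabó et al. (2017) proved that such data need not determine a common viewpoint reference for different objects. They also observed that the viewpoint feature tends to absorb the identity. They proposed two remedies for this shortcut: a small feature, or a single discriminator whose size does not depend on the number of objects.

This leaves an optimistic possibility open. If we accept whatever references the model picks, a compact model with a clean viewpoint feature might always exist. We show that it need not exist once the images have a background. A reference must then be stable under a change of background, and for random objects no rule fixed in advance is stable. The model must either store a reference for each object or describe part of the object in the viewpoint feature.

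Our main result quantifies this choice for Gaussian objects with $K$ viewpoints, in the asymptotic regime of Section 3. Let $\rho=1/(1+\sigma^2)$ be the share of the image energy that belongs to the object. In units of $\log K$, let $b$ bound the length of the viewpoint feature, $\ell$ the information it carries about identity, and $s$ the information in the weights per object. For fixed budgets with $\ell,s<\infty$, the limiting loss per pixel is at least

$$
1-\rho^2\alpha^*,\qquad 
\alpha^*=\min\Big\{1,\ b,\ \frac{\ell+s}{\sigma^2},\ \rho^2b+\rho(1+\rho)s\Big\}. \tag{1}
$$

This is exact if the numbers of objects and pixels satisfy $M\log K=o(n)$, or if the encoder receives the object label. In the same cases, we find the exact memory needed to transfer viewpoints between objects.

Thus, on these data, neither remedy can remove the leak from a model that reconstructs well with little memory. Moreover, a model that transfers viewpoints must grow at least linearly with the number of objects.

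## 2 Related work

**Disentangling and identifiability.** Mathieu et al. (2016) and Szabó et al. (2017) train autoencoders by exchanging features between images. Qian et al. (2019) analyze the use of a bottleneck in voice conversion. Later theory asks when the factors are determined by the data distribution (Locatello et al., 2019; 2020; Shu et al., 2020), and which side information removes measure-preserving ambiguities (Shrestha & Fu, 2024; Shrestha et al., 2026). Our obstruction is of a different kind, since it persists under full supervision and with freely chosen references.

**Canonical poses.** Bouchacourt et al. (2021) and Dym et al. (2024) give topological obstructions to continuous disentangling and canonicalization. We allow discontinuous encoders. Khot & Vishnoi (2005) used hypercontractivity to show that no choice of orbit representatives in a quotient of the noisy cube is stable. The zero-memory case of our Proposition 1(a) is the Gaussian form of that phenomenon. Our data model is a many-object version of multi-reference alignment (Romanov et al., 2020).

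**Communication.** The closest quantitative results concern two parties who hold correlated Gaussian vectors. Hadar & Shayevitz (2019) communicate the position of a maximum, and Weiss et al. (2024) use this idea to estimate a time delay. Hadar et al. (2019) and Sahasranand & Tyagi (2020) prove sharp lower bounds for estimating and testing correlation. The factor $1/\rho^2$ that (1) gives for the length at $s=0$ is their constant, and our filter bank in Section 3.3 is their scheme. In these works the protocol is independent of the signal. We let the encoder and decoder depend on the objects, and we determine how this dependence trades against length and leak.

**Memorization.** Brown et al. (2021) and Feldman et al. (2025) derive memorization bounds for classification from strong data processing inequalities. We follow them in measuring memory by mutual information. Given the weights, an object is no longer Gaussian, so the usual Gaussian contraction from image to object does not apply. We replace it with the entropy power inequality of Courtade (2016). To handle the leak of arbitrary real-valued features, we prove a covering inequality. Its proof conditions on a few random objects, in the spirit of Raghavendra & Tan (2012).

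## 3 Disentangling under a budget

Logarithms are natural. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^n$ and $D$ for relative entropy. "With high probability" means with probability tending to one. All maps are measurable and all spaces are standard Borel.

**Data model.** Fix $\rho\in(0,1)$ and put $\sigma^2=(1-\rho)/\rho$. The objects $\mathbf c=(c_1,\dots,c_M)$ are independent samples of $\gamma$. The viewpoints form a group $G\subset O(n)$ of order $K$, and $k=\log K$. An image of object $j$ is

$$
x=v\big(\sqrt\rho\,c_j+\sqrt{1-\rho}\,z\big),
$$

where the viewpoint $v$ is uniform on $G$ and the background $z\sim\gamma$ is drawn afresh for each image. Throughout, we consider sequences of problems with

$$
K\to\infty,\qquad k=o(n),\qquad k=o(\log M),\qquad \max_{g\ne I}|\operatorname{tr}g|=o(n). \tag{2}
$$

For example, any group of cyclic image translations satisfies the trace condition.

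If $\log M=o(n)$, someone who knows $\mathbf c$ recovers $(j,v,z)$ with high probability by correlating $x$ with all $MK$ posed objects. In this sense the renderer is invertible, as Szabó et al. assume, with $(v,z)$ as the varying factor.

**The encoder and the decoder.** A model is a random variable $W$ that specifies maps $N_v$, $N_c$ and $\mathrm{Dec}$. It may depend on $\mathbf c$ in any way, which covers all training procedures and all supervision. Test images use fresh labels, viewpoints and backgrounds. The features may have any dimension, and $N_v$ may be randomized. We call a model *labeled* if $N_v$ and $N_c$ also receive the index of the object in their input image.

Let $x_1,x_2$ be two images of a uniformly chosen object $J$, with viewpoints $v_1,v_2$, and let $U=N_v(x_1)$. Up to normalization, the autoencoder loss of Szabó et al. is

$$
\mathcal L=\tfrac1n\,E\,\big|x_1-\mathrm{Dec}(U,N_c(x_2))\big|^2 .
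$$

A blank output has loss $1$. A decoder that is told the relative viewpoint can output $\rho\,v_1v_2^{-1}x_2$, which has loss $1-\rho^2$.

**Definition 1.** The *length*, *leak* and *memory* of a model are

$$
\mathrm{Len}=H(U\mid W),\qquad \mathrm{Leak}=I(U;J\mid W,\mathbf c),\qquad \mathrm{Mem}=I(W;\mathbf c)/M .
$$

The length is infinite for a feature that is not discrete. A sequence of models has *budget* $(b,\ell,s)$ if the upper limits of $\mathrm{Len}/k$, $\mathrm{Leak}/k$ and $\mathrm{Mem}/k$ are at most $b$, $\ell$ and $s$. Here $b\in[0,\infty]$ and $\ell,s\in[0,\infty)$.

A feature that depends on the viewpoint through an object-specific bijection has zero leak. The definition therefore does not penalize the reference ambiguity. If the weights fit in $B$ bits, apart from a seed independent of $\mathbf c$, then $\mathrm{Mem}\le B\log 2/M$.

**Tools.** We use five standard facts.

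*(T1) Change of measure.* If $0\le\varphi\le1$ and $\int\varphi\,dQ\le\delta$, then

$$
\log(1/\delta)\int\varphi\,dP\le D(P\|Q)+\log2 .
$$

For $\delta\le 1$ this is the Donsker–Varadhan inequality $\int\psi\,dP\le D(P\|Q)+\log\int e^\psi dQ$, applied with $\psi=\varphi\log(1/\delta)$ and $e^\psi\le1+\varphi/\delta$. For $\delta>1$ it is trivial.

*(T2) Hypercontractivity* (Nelson, 1973). Let $\mathsf S\varphi(\theta)=E\varphi(\sqrt\rho\,\theta+\sqrt{1-\rho}\,z)$. For $q>1$ and $p=1+\rho(q-1)$, we have $\|\mathsf S\varphi\|_{L^q(\gamma)}\le\|\varphi\|_{L^p(\gamma)}$. Hence, if $0\le\varphi\le1$ and $\int\varphi\,d\gamma\le\delta$, then

$$
\gamma(\mathsf S\varphi\ge\varepsilon)\le\varepsilon^{-q}\delta^{q/p}.
$$

Note that $q/p-1$ increases to $\sigma^2$ as $q\to\infty$.

*(T3) The strong entropy power inequality* (Courtade, 2016, Theorem 2). Let $X,Z$ be independent vectors in $\mathbb R^n$ with $Z$ Gaussian, and let $X\to X+Z\to U$ be a Markov chain. With $\mathsf h$ denoting differential entropy,

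$$
e^{\frac2n(\mathsf h(X+Z)-I(X;U))}\ge e^{\frac2n(\mathsf h(X)-I(X+Z;U))}+e^{\frac2n\mathsf h(Z)} .
$$

Apply this to $x=\sqrt\rho\,\theta+\sqrt{1-\rho}\,z$, where $D(P_\theta\|\gamma)<\infty$. Concavity of the logarithm gives

$$
\mathsf h(x)-I(\theta;U)\ge\rho\big(\mathsf h(\theta)-I(x;U)\big)+(1-\rho)\mathsf h(z).
$$

Now use $D(P_x\|\gamma)=-\mathsf h(x)+\frac n2\log2\pi+\frac12E|x|^2$, the same identity for $\theta$ and $z$, and $E|x|^2=\rho E|\theta|^2+(1-\rho)n$. The result is

$$
D(P_x\|\gamma)+I(\theta;U)\le\rho\,D(P_\theta\|\gamma)+\rho\,I(x;U). \tag{3}
$$

For constant $U$, this says that adding the background contracts $D(\cdot\|\gamma)$ by the factor $\rho$.

*(T4) Near orthogonality.* For independent $z,z'\sim\gamma$, in probability and uniformly in $g\in G$,

$$
\langle z,gz\rangle/n-\mathbf 1\{g=I\}\to0,\qquad \langle z,gz'\rangle/n\to0 .
$$

Indeed, a deviation of $\varepsilon$ from the mean has probability $e^{-\Omega(\varepsilon^2n)}$, and (2) allows a union bound.

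*(T5) Independent objects.* For any $Z$ and any set $A$ of indices, $\sum_{j\in A}I(c_j;Z)\le I(c_A;Z)$. If $v\in G$ is independent of $(c_j,Z)$, then $E\,D(P_{vc_j|Z}\|\gamma)\le I(c_j;Z)$, by convexity and the invariance of $\gamma$.

### 3.1 The reference ambiguity

We first ask what it costs to transfer viewpoints when the reference ambiguity is forgiven entirely. Let $x$ be an image of object $J$ with viewpoint $v$, and let $x'$ be an image of an independent uniform object $J'$. The viewpoint of the synthesized image is

$$
V=\arg\max_{u\in G}\big\langle \mathrm{Dec}(N_v(x),N_c(x')),\,uc_{J'}\big\rangle ,
$$

with ties broken by a fixed order.

**Definition 2.** The *transfer accuracy* is $\mathrm{Acc}=P(V=T_{JJ'}(v))$, where the bijections $T_{jj'}:G\to G$ are chosen, as functions of $(W,\mathbf c)$, to maximize this probability.

The data disentangling property of Szabó et al. would require every $T_{jj'}$ to be the identity. We only ask that the output viewpoint be a repeatable relabeling of the input viewpoint.

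**Proposition 1.** *Assume (2).*

*(a) Every sequence of models, labeled or not, satisfies*
$$\mathrm{Mem}\ge(\sigma^2\mathrm{Acc}-o(1))\log K .$$

*(b) If $\log M/\log n\to\infty$, every sequence of unlabeled models also satisfies*
$$\mathrm{Mem}\ge(\mathrm{Acc}-o(1))\,\log(1/\rho)\,\frac{\log M}{2\log n}.$$

*Proof.* Put $\theta=vc_J$ and $Z=(W,J,J',c_{J'},x')$. For each $j'$, (T5) gives

$$
\sum_{j\ne j'}I(c_j;W,c_{j'})\le I\big((c_j)_{j\neq j'};W\mid c_{j'}\big)\le M\,\mathrm{Mem}.
$$

The image $x'$ depends only on $c_{J'}$ and fresh randomness. Therefore $E[\mathbf 1\{J\ne J'\}D(P_{\theta|Z}\|\gamma)]\le\mathrm{Mem}$. By (T1), any set $B$ determined by $Z$ with $\gamma(B)\le\delta<1$ satisfies

$$
\big(P(\theta\in B)-1/M\big)\log(1/\delta)\le\mathrm{Mem}+\log2. \tag{4}
$$

Given $Z$, let $\varphi_u(x)$ be the probability that $V=u$ when the source image is $x$. These functions sum to one. Fix $\varepsilon\in(0,1)$ and call $u$ *light* if $\int\varphi_u\,d\gamma\le1/(\varepsilon K)$. At most $\varepsilon K$ values are not light.

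The viewpoint $v$ is uniform and independent of $(Z,\mathbf c)$, so $T_{JJ'}(v)$ is light with probability at least $1-\varepsilon$. Given $(Z,\mathbf c,v)$, the probability of $V=u$ is $\mathsf S\varphi_u(\theta)$. Hence

$$
\mathrm{Acc}\le\varepsilon+E\,F(\theta),\qquad F=\max_{u\text{ light}}\mathsf S\varphi_u\le 1 . \tag{5}
$$

(a) Let $B=\{F\ge\varepsilon\}$. By (T2), $\gamma(B)\le K\varepsilon^{-q}(\varepsilon K)^{-q/p}$. By (5), $P(\theta\in B)\ge\mathrm{Acc}-2\varepsilon$. For large $K$, (4) gives

$$
(\mathrm{Acc}-2\varepsilon-1/M)\big((q/p-1)k-O(1)\big)\le\mathrm{Mem}+\log 2.
$$

Divide by $k$ and pass to the limit. Then let $\varepsilon\to0$ and $q\to\infty$.

(b) Let $d=\lfloor\log M/(2\log(3n+3))\rfloor$. Let $\Phi(c)$ be the vector of orthonormal Hermite polynomials of degree at most $d$. It has at most $(n+1)^d$ entries, and each has fourth moment at most $9^d$ by hypercontractivity.

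Put $\Sigma=\frac1M\sum_j\Phi(c_j)\Phi(c_j)^\top$. Then

$$
E\|\Sigma-I\|_F^2\le E|\Phi(c_1)|^4/M\le(3n+3)^{2d}/M\le1,
$$

so $E\|\Sigma\|_{\rm op}\le2$.

Write $\mathsf S\varphi_u=f_u+f'_u$, where $f_u$ is the projection onto degrees at most $d$. For an unlabeled model, $\varphi_u$ does not depend on $J$. Moreover, $f_u\circ v$ has the same degree and norm as $f_u$. Averaging over $J$ and $v$ first, we obtain

$$
E\sum_{u\text{ light}}f_u(\theta)^2\le E\Big[\|\Sigma\|_{\rm op}\sum_{u\text{ light}}\|\mathsf S\varphi_u\|_2^2\Big]\le2(\varepsilon K)^{-\frac{1-\rho}{1+\rho}}\to0 .
$$

The last inequality uses $\|\mathsf S\varphi_u\|_2^2\le(\int\varphi_ud\gamma)^{2/(1+\rho)}$, which is (T2) with $q=2$.

The operator $\mathsf S$ multiplies the component of degree $i$ by $\rho^{i/2}$. Hence $\sum_u\|f_u'\|_2^2\le\rho^d$, and the set $B=\{\max_u|f'_u|>\varepsilon\}$ has $\gamma(B)\le\rho^d/\varepsilon^2$. Outside $B$ we have $F\le\varepsilon+(\sum_{u\text{ light}}f_u^2)^{1/2}$. So (5) gives $P(\theta\in B)\ge\mathrm{Acc}-2\varepsilon-o(1)$.

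Apply (4), note that $d\sim\log M/(2\log n)\to\infty$, and let $\varepsilon\to0$. ∎

The proposition places no restriction on the features or on the training loss. A discriminator may have a size independent of $M$, but on these data an autoencoder that transfers viewpoints cannot.

### 3.2 The shortcut problem

Reconstruction is easier than transfer, because both images show the same object. The encoder can then avoid a stored reference by pointing to a distinctive detail of its input. That detail, however, places the object in a small set. The next proposition shows that this must be paid for by leak or by memory.

**Proposition 2.** *Let $m\ge1$ be an integer. For each model $w$, label $j$ and feature value $u$, let $B(w,j,u)\subset\mathbb R^n$ have Gaussian measure at most $1/m$. Then every model, labeled or not, satisfies*

$$
P\big(c_J\in B(W,J,U)\big)\log m\le\mathrm{Leak}+\mathrm{Mem}+2\log2+\frac mM\log(1+m).
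$$

*Proof.* Condition on $(W,\mathbf c)$. Consider the event $c_j\in B(W,j,U)$. Let $a_j$ be its probability when $U$ is computed from an image of object $j$. Let $\pi_j$ be its probability when $U$ is computed from an image of a uniform object. Then $\pi_j\ge a_j/M$, and terms with $a_j=0$ are read as zero below.

The leak is the average divergence between these two laws of $U$. By (T1),

$$
E\,\frac1M\sum_ja_j\log(1/\pi_j)\le\mathrm{Leak}+\log2. \tag{6}
$$

Draw independent uniform labels $J_1,\dots,J_m$, and compute features $U_1,\dots,U_m$ from fresh images of them. Let $n_j$ count the indices $i$ with $c_j\in B(W,j,U_i)$. Given $(W,\mathbf c)$, it is binomial with parameters $m$ and $\pi_j$, so the mean of $1/(1+n_j)$ is at most $1/(m\pi_j)$. By Jensen's inequality,

$$
E[\log(1+n_j)\mid W,\mathbf c]\ge\max\{0,\log(m\pi_j)\}\ge a_j\log(m\pi_j). \tag{7}
$$

For an upper bound, remove the conditioning on $(W,\mathbf c)$ and instead fix the labels $J_1,\dots,J_m$. Let $A$ be the set they form, and let $Z=(W,c_A,U_1,\dots,U_m)$. The features are generated from $(W,c_A)$ and fresh randomness. Thus (T5) gives

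$$
\sum_{j\notin A}I(c_j;Z)\le I(c_{A^c};W\mid c_A)\le M\,\mathrm{Mem}.
$$

If $c_j$ were independent of $Z$, the mean of $1+n_j$ would be at most $2$. The Donsker–Varadhan inequality therefore gives $E\log(1+n_j)\le I(c_j;Z)+\log2$ for $j\notin A$. For $j\in A$ we use $n_j\le m$. Altogether,

$$
E\,\frac1M\sum_j\log(1+n_j)\le\mathrm{Mem}+\log2+\frac mM\log(1+m).
$$

Combine this with (7) and add (6). ∎

We can now prove the main lower bound.

**Proposition 3.** *Assume (2). Every sequence of models with budget $(b,\ell,s)$, labeled or not, satisfies*

$$
\liminf\mathcal L\ge1-\rho^2\alpha^*,
$$

*where $\alpha^*$ is defined in (1).*

*Proof.* Write

$$
\Omega=(W,J),\qquad x=x_1,\qquad \theta=v_1c_J,\qquad h=v_1v_2^{-1},\qquad y=hx_2 .
$$

Given $(\Omega,\theta)$, the images $x$ and $y$ are independent, each with law $\mathcal N(\sqrt\rho\,\theta,(1-\rho)I)$. The feature $U$ is generated from $(\Omega,x)$. The relative viewpoint $h$ is uniform and independent of $(\Omega,\theta,x,y,U)$. Unconditionally, $x$, $y$ and $x_2$ each have law $\gamma$. By (T5),

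$$
E\,D(P_{\theta|\Omega}\|\gamma)\le\mathrm{Mem}. \tag{8}
$$

Let $e=e(\Omega,U,x_2)$ be a unit vector such that the decoder output is a multiple of $e$. Then

$$
\mathcal L\ge1-E\langle e,x\rangle^2/n. \tag{9}
$$

*Step 1: the decoder cannot copy the background.* We claim that $\langle e,x-\rho y\rangle/\sqrt n\to0$ in probability. Put

$$
\xi=\theta-\frac{\sqrt\rho}{1+\rho}(x+y),\qquad \xi'=\theta-\sqrt\rho\,y .
$$

Since $\xi'-\xi=\frac{\sqrt\rho}{1+\rho}(x-\rho y)$, it suffices to treat $\xi$ and $\xi'$ separately. Fix $\varepsilon>0$.

Consider the auxiliary law in which $\theta\sim\gamma$ is independent of $\Omega$, and all other variables are generated as before. By (8), the divergence of the true law from it is at most $\mathrm{Mem}$. Under the auxiliary law, $\xi$ is a centered Gaussian with covariance at most $I$, and it is independent of $(\Omega,x,y,U,h)$. So $|\langle e,\xi\rangle|\ge\varepsilon\sqrt n$ has auxiliary probability at most $2e^{-\varepsilon^2n/2}$. Since $\mathrm{Mem}=O(k)=o(n)$, (T1) shows that its true probability tends to zero.

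For $\xi'$, fix values $(\omega,u)$ and define

$$
\psi_{\omega,u}(\theta)=P\big(|\langle e(\omega,u,h^{-1}y),\xi'\rangle|\ge\varepsilon\sqrt n\ \big|\ \theta\big),
$$

where the probability is over $y$ and $h$. If $\theta\sim\gamma$, then $\xi'\sim\mathcal N(0,(1-\rho)I)$ is independent of $(y,h)$. Hence $\int\psi_{\omega,u}\,d\gamma\le2e^{-\varepsilon^2n/2}$.

Let $B(\omega,u)$ be the union of the $K$ images under $G$ of the set $\{\psi_{\omega,u}\ge e^{-\varepsilon^2n/4}\}$. By Markov's inequality, its measure is at most $2Ke^{-\varepsilon^2n/4}$. For any constant $C>0$, we may therefore apply Proposition 2 with $m=\lfloor K^C\rfloor$. Its last term vanishes by (2), and we get

$$
\limsup P\big(|\langle e,\xi'\rangle|\ge\varepsilon\sqrt n\big)=\limsup E\,\psi_{\Omega,U}(\theta)\le\limsup P\big(c_J\in B(\Omega,U)\big)\le\frac{\ell+s}{C}.
$$

Letting $C\to\infty$ proves the claim.

The variables $|x|/\sqrt n$ and $|y|/\sqrt n$ are bounded in $L^4$, so the convergence also holds in $L^2$. Thus (9) becomes

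$$
\mathcal L\ge1-\rho^2E\langle e,y\rangle^2/n-o(1). \tag{10}
$$

*Step 2: a good output reveals the relative viewpoint.* Fix $\varepsilon\in(0,1)$. Call $x_2$ *regular* if $|x_2|^2\le2n$ and $|\langle x_2,gx_2\rangle|\le\varepsilon^2n/2$ for all $g\ne I$. By (T4), this holds with high probability. For regular $x_2$, define the list

$$
\Lambda(\Omega,U,x_2)=\{g\in G:|\langle e,gx_2\rangle|\ge\varepsilon\sqrt n\},
$$

and let the list be empty otherwise.

Suppose the list has $r$ elements. Summing the vectors $\pm gx_2$ with suitable signs gives $r^2\varepsilon^2n\le2rn+r^2\varepsilon^2n/2$. Hence $r\le L:=4/\varepsilon^2$.

Put $a=P(h\in\Lambda)$. Since $|y|^2/n\to1$ in $L^1$, we have $E\langle e,y\rangle^2/n\le a+\varepsilon^2+o(1)$. By (10), it remains to prove that $\limsup a\le\alpha^*$ for each fixed $\varepsilon$.

Define

$$
\varphi_{\omega,u}(y)=\frac1K\sum_{g\in G}\mathbf 1\{g\in\Lambda(\omega,u,g^{-1}y)\}.
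$$

The invariance of $\gamma$ and the independence of $h$ give

$$
\int\varphi_{\omega,u}\,d\gamma\le L/K,\qquad a=E\,\varphi_{\Omega,U}(y)=E\,\mathsf S\varphi_{\Omega,U}(\theta). \tag{11}
$$

*Step 3: leak and memory.* Fix $0<\kappa<\sigma^2$ and $\delta>0$, and choose $q$ with $q/p-1>\kappa$. Let $B(\omega,u)$ now be the union of the images under $G$ of $\{\mathsf S\varphi_{\omega,u}\ge\delta\}$. By (T2) and (11), its measure is at most $K\delta^{-q}(L/K)^{q/p}$, which is at most $K^{-\kappa}$ for large $K$.

Also by (11), $P(c_J\in B(\Omega,U))\ge a-\delta$. Proposition 2 with $m=\lfloor K^\kappa\rfloor$ yields $\kappa(\limsup a-\delta)\le\ell+s$. Letting $\delta\to0$ and $\kappa\to\sigma^2$, we obtain

$$
\limsup a\le(\ell+s)/\sigma^2 .
$$

*Step 4: length and memory.* If $b=\infty$ we are done, so let $b<\infty$. Because $v_1$ is uniform, $h$ is also independent of $(\Omega,x_2)$. By (T1),

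$$
a\log(K/L)\le I(h;U\mid\Omega,x_2)+\log2\le\mathrm{Len}+\log2 .
$$

Hence $\limsup a\le b$.

Next, apply (3) conditionally on $\Omega$. By (8) and $I(x;U\mid\Omega)\le\mathrm{Len}$, we get $I(\theta;U\mid\Omega)\le\rho(\mathrm{Len}+\mathrm{Mem})$. Therefore

$$
E\,D(P_{\theta|\Omega,U}\|\gamma)=I(\theta;U\mid\Omega)+E\,D(P_{\theta|\Omega}\|\gamma)\le\rho\,\mathrm{Len}+(1+\rho)\mathrm{Mem}.
$$

Given $(\Omega,U)$, the image $y$ is obtained from $\theta$ by adding an independent background. By (3), this contracts the divergence by a further factor $\rho$. Finally, (T1) and (11) give

$$
a\log(K/L)\le E\,D(P_{y|\Omega,U}\|\gamma)+\log2\le\rho^2\mathrm{Len}+\rho(1+\rho)\mathrm{Mem}+\log2 .
$$

Thus $\limsup a\le\rho^2b+\rho(1+\rho)s$. Together with $a\le1$, these are the four bounds in (1). ∎

### 3.3 Implementation

Two simple mechanisms attain the bounds. The first stores references in a template, which is a noisy Hebbian sum of objects (cf. Hopfield, 1982). The second stores nothing and reports the strongest response in a bank of random filters. The construction has direct access to the objects. Its purpose is to show that the bounds are tight, not to serve as a training algorithm.

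**Proposition 4.** *Assume (2). Assume also that $M\log K=o(n)$, or that labeled models are allowed.*

*(a) For every budget $(b,\ell,s)$, some sequence of models with this budget has $\mathcal L\to1-\rho^2\alpha^*$.*

*(b) Some sequence of models has $\mathrm{Acc}\to1$ and $\mathrm{Mem}\le(\sigma^2+o(1))\log K$.*

*Proof.* Fix $\eta>0$. At the end we let $\eta\to0$ sufficiently slowly.

*The template.* Let $A$ be a set of objects with $|A|k=o(n)$. Draw independent uniform references $r_j\in G$ and a vector $\zeta\sim\gamma$. Set

$$
t=\zeta+\frac{\tau}{\sqrt n}\sum_{j\in A}r_jc_j,\qquad \tau=(1+2\eta)\sqrt{2k/\rho}.
$$

If exactly one $g\in G$ satisfies $\langle gt,x\rangle/\sqrt n\ge(1+\eta)\sqrt{2k}$, let $R(x)=g$. Otherwise let $R(x)=\bot$.

Let $x$ show an object $j\in A$ from viewpoint $v$. The vector $t'=t-\tau r_jc_j/\sqrt n$ is a centered Gaussian with covariance $(1+o(1))I$, independent of $(x,c_j,r_j,v)$. By (T4), uniformly in $g$,

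$$
\frac{\langle gt,x\rangle}{\sqrt n}=\frac{\langle gt',x\rangle}{\sqrt n}+(1+2\eta)\sqrt{2k}\,\big(\mathbf 1\{g=vr_j^{-1}\}+o(1)\big).
$$

Given $x$, the first term is a centered Gaussian with variance $1+o(1)$. It is bounded in probability at $g=vr_j^{-1}$. By a union bound, it is at most $(1+\eta/2)\sqrt{2k}$ for all $g$ with high probability. Hence $R(x)=vr_j^{-1}$ with high probability. For $j\notin A$, the same union bound gives $R(x)=\bot$ with high probability.

To bound the memory, note that

$$
I(t;c_A,r_A)=\frac n2\log\Big(1+\frac{|A|\tau^2}{n}\Big)\le\frac{|A|\tau^2}{2}.
$$

Each $r_j$ can be recovered with high probability from $(t,c_j)$, by rendering an image of $c_j$ and applying $R$. Fano's inequality therefore gives $I(t;r_A\mid c_A)\ge(1-o(1))|A|k$. Subtracting,

$$
I(t;c_A)\le|A|\big((1+2\eta)^2/\rho-1+o(1)\big)k. \tag{12}
$$

*The filter bank.* Let $\mathbf w=(w_1,\dots,w_N)$ be independent samples of $\gamma$, independent of everything else, with $N=\lceil K^{(1+2\eta)^2/\rho^2}\rceil$. Define

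$$
i^*=\arg\max_i\langle w_i,x_1\rangle,\qquad \hat h=\arg\max_{g\in G}\langle w_{i^*},gx_2\rangle .
$$

Use $x,y,\theta,h$ as in the proof of Proposition 3. Given $(x,y)$, we have $w_{i^*}=\mu x/|x|+w^\perp$. Here $\mu=(1+o(1))\sqrt{2\log N}$ in probability, and $w^\perp$ is a standard Gaussian vector in $x^\perp$.

By (T4), $\langle x,gy\rangle/n=\rho\mathbf 1\{g=I\}+o(1)$ uniformly in $g$. So, with high probability, $\langle w_{i^*},gy\rangle/\sqrt n$ exceeds $(1+\eta)\sqrt{2k}$ for $g=I$ and for no other $g$. Thus $\hat h=h$ with high probability.

For an image of a fixed object $c=c_j$, the chain rule gives

$$
I(i^*;c\mid\mathbf w)=I(i^*;\theta\mid\mathbf w)-I(i^*;v_1\mid c,\mathbf w).
$$

The first term is at most $\rho\log N$, by (3) with $\theta\sim\gamma$. The second is $(1-o(1))k$ by Fano's inequality, because rendering a second image of $c$ and computing $\hat h$ recovers $v_1$. Therefore

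$$
I(i^*;c\mid\mathbf w)\le\big((1+2\eta)^2/\rho-1+o(1)\big)k. \tag{13}
$$

*Combining the two.* Choose $\beta_1,\beta_2\ge0$ with $\beta_1+\beta_2\le1$, and memorize the first $\lfloor\beta_1M\rfloor$ objects. If $Mk=o(n)$, put them all in one template. For a labeled model, use one template per memorized object and select it by the label, with $R=\bot$ for the other labels. The model $W$ consists of the templates and the bank.

Set $N_c(x)=(x,R(x))$. The viewpoint feature and the output are defined as follows.

- If $R(x_1)\ne\bot$, then $U=R(x_1)$. The decoder outputs $\rho\,UR(x_2)^{-1}x_2$, or $0$ if $R(x_2)=\bot$.
- Otherwise the encoder tosses a coin with success probability $\beta_2/(1-\beta_1)$, taken to be $0$ if $\beta_1=1$. On success, $U=i^*$ and the decoder outputs $\rho\,\hat hx_2$.
- In the remaining case, $U=\bot$ and the decoder outputs $0$.

The output is $\rho y$ with probability $\beta_1+\beta_2+o(1)$ and is $0$ with probability $1-\beta_1-\beta_2+o(1)$. Its norm never exceeds $|x_2|$. Since $|x-\rho y|^2/n\to1-\rho^2$ and $|x|^2/n\to1$ in $L^1$,

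$$
\mathcal L\to1-\rho^2(\beta_1+\beta_2).
$$

To compute length and leak, compare $U$ with an idealized feature $\tilde U$. It equals $v_1r_J^{-1}$ if $J$ is memorized, and otherwise equals $i^*$ or $\bot$ according to the coin. The two features agree with high probability and take $K^{O(1)}$ values. By Fano's inequality, their conditional entropies differ by $o(k)$ under any conditioning. In particular,

$$
\mathrm{Len}\le\beta_1k+\beta_2\log N+o(k).
$$

The leak of $\tilde U$ is at most $E\,D(P_{\tilde U|J,W,\mathbf c}\|Q)$ for any law $Q$ determined by $W$. Take for $Q$ the equal mixture of the uniform law on $G$, the law of $i^*$ given $\mathbf w$, and the point mass at $\bot$. For a memorized object, $\tilde U$ is uniform on $G$. Hence

$$
\mathrm{Leak}\le\beta_2\,I(i^*;c\mid\mathbf w)+o(k).
$$

By (12) and (13), letting $\eta\to0$ slowly gives a sequence of models with budget

$$
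\big(\beta_1+\beta_2/\rho^2,\ \ \sigma^2\beta_2,\ \ \sigma^2\beta_1\big).
$$

For (a), choose

$$
\beta_1=\min\{1,b,s/\sigma^2\},\qquad \beta_2=\min\{1-\beta_1,\ \ell/\sigma^2,\ \rho^2(b-\beta_1)\}.
$$

This respects the budget $(b,\ell,s)$. Using $(1-\rho^2)/\sigma^2=\rho(1+\rho)$, we find $\beta_1+\beta_2\ge\alpha^*$ in each of the three cases for $\beta_1$. Proposition 3 gives the reverse inequality.

For (b), take $\beta_1=1$. With high probability the synthesized image is $\rho R(x)R(x')^{-1}x'$. This is a rescaled image of object $J'$ from viewpoint $vr_J^{-1}r_{J'}$, and by (T4) that viewpoint equals $V$ with high probability. The map $v\mapsto vr_J^{-1}r_{J'}$ is a bijection. The references can be recovered from $(W,\mathbf c)$ with high probability, so $\mathrm{Acc}\to1$. ∎

## 4 Examples

**Reaching the loss $1-\rho^2$.** Under the assumptions of Proposition 4, solving $\alpha^*=1$ shows that this loss is attainable exactly when

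$$
\ell\ge(\sigma^2-s)_+\qquad\text{and}\qquad b\ge1+(2+\sigma^2)(\sigma^2-s)_+ .
$$

Below the threshold $s=\sigma^2$, each missing nat of memory per object costs one nat of leak and $2+\sigma^2$ nats of feature length. Table 1 lists some values.

| Background power $\sigma^2$ | Least length at $s=0$ | Least leak at $s=0$ | Least memory for $\ell=0$, or for transfer |
|---|---|---|---|
| $1/4$ | $25/16$ | $1/4$ | $1/4$ |
| $1$ | $4$ | $1$ | $1$ |
| $4$ | $25$ | $4$ | $4$ |

*Table 1: Asymptotic costs in units of $\log K$.*

**Unseen objects.** If the test objects are independent of the model, then $\mathrm{Mem}=0$, however large the model is. Transfer accuracy then tends to zero. If the leak is also $o(\log K)$, the loss tends to no less than that of a blank image. When object and background have equal power, reaching the loss $1-\rho^2$ requires a feature four times as long as a viewpoint label.

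**No background.** For $\rho=1$, take one random filter $w$ and set $N_v(x)=\arg\max_g\langle gw,x\rangle$ and $N_c(x)=N_v(x)^{-1}x$. The decoder applies the first feature to the second. This model has length $\log K$, zero leak, zero memory, zero loss and transfer accuracy one. The costs above are therefore caused by the background. Szabó et al. also found that viewpoint transfer deteriorated when they added backgrounds, although we do not claim that the Gaussian model explains their experiment.

## 5 Conclusions

Szabó et al. showed that weak labels can leave many viewpoint references to choose from. We showed that, for Gaussian objects with background, committing to any one of them has a price of $\sigma^2\log K$ nats per object. For reconstruction this price can be split between the weights and the viewpoint feature. For transfer it must be paid by the weights. No choice of feature dimension or adversarial loss avoids it.

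Our results are asymptotic and concern unrelated objects, whereas natural categories share structure that can supply a reference. The bounds are exact when $M\log K=o(n)$ or when labels are given. For unlabeled models some restriction on $M$ is necessary: by Proposition 1(b), transfer costs more than any multiple of $\log K$ per object once $\log M\gg\log n\,\log K$. The exact unlabeled trade-off beyond $M\log K=o(n)$ remains open.
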